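\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gs}{\widetilde{\Gamma}}
\newcommand{\Ls}{\widetilde{L}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\pt}{\widetilde{p}_d}
\newcommand{\rh}{\widehat{\rho}}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1.}}

\title{\bf Defending Infrastructure against Multi-Facility Attacks: When is it better to move first?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infrastructure operator pays to secure facilities, and an attacker pays to target them. Wu and Amin solved the normal form and sequential versions of this game for attacks on at most one facility, and found the defense cost below which the defender gains by moving first. They left attacks on several facilities open. We characterize the equilibria of both games when the feasible attacks form a matroid (for example, any $b$ facilities), damages add up, and there is a common attack cost that differs from every damage. Defense costs may vary across facilities. A proactive defender deters attacks on some facilities and plays a Nash equilibrium on the rest. The deterred set shrinks as defense becomes more expensive, and the first mover advantage exists exactly below a threshold that is computable in strongly polynomial time. We also treat an unrestricted attacker and a non-additive usage cost, the number of connected components of a network. With a common defense cost and a unique best attack on the undefended network, the equilibrium losses and the threshold have closed forms. Finally, we show that each structural assumption of the matroid model is needed. In particular, for general usage costs the advantage can appear and disappear arbitrarily often as the defense cost grows.
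\end{abstract}

\section{Introduction}
Transportation, power and water systems consist of many facilities, and an adversary who can reach one of them can often reach several. The operator (defender) must decide which facilities to secure, and whether it pays to commit to a plan that the adversary (attacker) can observe. Wu and Amin \cite{WA} answered both questions for an attacker who targets at most one facility. Their main result is an all-or-nothing law. Below a threshold on the defense cost, a defender who moves first deters every attack and does strictly better than in Nash equilibrium (NE). Above it, the subgame perfect equilibrium (SPE) has the same security effort and the same payoff as the NE. They identified attacks on several facilities as a case that their method does not reach \cite[Sec.~7.1]{WA}.

Multi-target attacks have mostly been studied with a fixed number of defense resources. In that setting, an optimal commitment need no longer be a Nash strategy \cite{KYKCT}. For additive general-sum payoffs, a NE can be found in polynomial time and its structure is known \cite{KCP,CB}, but optimal commitment is NP-hard \cite{KCP}. A recent exact method for commitment uses mixed-integer programming \cite{CZWJ}. Wang and Shroff \cite{WS} relate equilibrium computation with non-additive payoffs to combinatorial optimization over the defender's strategies. To our knowledge, none of this work extends the characterization or the threshold of \cite{WA}, where both players pay for each facility that they select.

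Our main results concern the \emph{matroid model}. Here the feasible attacks are the independent sets of a matroid, damages are additive, and the attack cost per facility is common and differs from every damage. Defense costs may depend on the facility and are scaled by a parameter $p_d$. The model of \cite{WA} is the case of rank one and equal defense costs.

Theorem \ref{thm:NE} describes all NE, and Theorem \ref{thm:SPE} describes all SPE outcomes. In SPE the defender concedes a flat of the matroid, plays a NE on it, and deters attacks everywhere else. Each vulnerable facility $e$ has a threshold $\theta_e$ below which it is deterred and above which it is conceded. Theorem \ref{thm:main} shows that moving first strictly helps if and only if $p_d<\max_e\theta_e$, whereas full deterrence ends at $\min_e\theta_e$. The two values coincide in rank one. In higher rank they can enclose a range of partial deterrence. All thresholds are computable in strongly polynomial time, and Corollary \ref{cor:budget} makes the solution explicit for an attacker who can target any $b$ facilities.

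We then let the attacker target every subset and drop additivity. Proposition \ref{prop:rank} transfers the threshold to usage costs proportional to a matroid rank function. Theorem \ref{thm:conn} treats the number of connected components, one of the usage costs suggested in \cite{WA}. It allows arbitrary attack costs, and assumes a common defense cost and a unique best attack on the undefended network.

We do not characterize equilibria for arbitrary usage costs. Instead we show what fails outside the matroid model. The form of the SPE fails for every attack family that is not a matroid. With two different attack costs, the SPE loss is NP-hard to compute. With pairwise interactions between facilities, there need not be a threshold at all, even when all costs are equal. For generic facility-dependent costs, a threshold does exist for every usage cost, apart from finitely many values of $p_d$.

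It is known that commitment to a mixed strategy cannot hurt the leader \cite{vSZ}; see \cite{ZB} for a security setting. Our question is when it strictly helps. From \cite{WA} we take the zero-sum reformulation (see also \cite{MV}), the threshold effort, and the use of a small perturbation to break the attacker's ties. Our tools are the greedy algorithm and polymatroid duality \cite{Ed}, principal partitions \cite{Fu}, and monotone comparative statics \cite{To}. Theorem \ref{thm:NE} is a fairly direct application of these tools. The main new step is that, in the matroid model, the defender's loss in the \emph{sequential} game is also submodular. Theorem \ref{thm:conn} builds on Cunningham's attack and reinforcement problems \cite{Cu}. Its defense uses a random base, as in Szeszl\'er's zero-sum game against a single attack \cite{Sz}.

Sec.~\ref{sec:model} sets up the games and Sec.~\ref{sec:prelim} gives two reductions. Secs.~\ref{sec:NE} and \ref{sec:SPE} solve the two games, and Sec.~\ref{sec:compare} compares them. Sec.~\ref{sec:ext} contains the extensions and the negative results. Proofs are collected in the appendix.

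\section{The Model}\label{sec:model}
\subsection{Attacker-Defender Interaction}
Let $\E$ be a set of $n$ facilities. The defender secures a set $D\subseteq\E$. The attacker targets a set $A\in\A$, where the family $\A\subseteq2^\E$ contains all singletons and is closed under taking subsets. The compromised facilities are $A\setminus D$, and the usage cost is $C(A\setminus D)$, normalized so that $C(\emptyset)=0$.

Targeting $e$ costs $a_e>0$ and securing it costs $p_dd_e$, with $p_d,d_e>0$. For a vector $z$ we write $z(S)=\sum_{e\in S}z_e$. The defender's \emph{loss} and the attacker's utility are, respectively,
\[
C(A\setminus D)+p_d\,d(D)\qquad\text{and}\qquad C(A\setminus D)-a(A).
\]
In the normal form game $\Gamma$, the defender and the attacker simultaneously choose mixed strategies $\sigma$ and $\tau$. In the sequential game $\Gs$, the attacker observes $\sigma$, but not its realization. In a SPE the attacker best responds to every $\sigma$, and the defender's strategy is optimal against this response rule.

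Let $L$ be the smallest loss of the defender in a NE, and let $\Ls$ be her loss in SPE, which is unique by Lemma \ref{lem:general}. She has the \emph{first mover advantage} if $\Ls<L$.

The \emph{matroid model} makes three structural assumptions:
\begin{enumerate}[label=(M\arabic*)]
\item $\A$ is the family of independent sets of a matroid, with rank function $r$.
\item $C(S)=\sum_{e\in S}\Delta_e$ for some \emph{damages} $\Delta_e$.
\item $a_e=p_a$ for all $e$.
\end{enumerate}
A facility is \emph{vulnerable} if $\Delta_e>p_a$. The matroid model also includes the conventions that some facility is vulnerable and that $\Delta_e\ne p_a$ for all $e$. The latter boundary is omitted in \cite{WA} as well.

\subsection{Model Discussion}
Assumption (M1) means that if $I,J\in\A$ and $|I|<|J|$, then $I\cup\{e\}\in\A$ for some $e\in J\setminus I$. It covers an attacker who can target any $b$ facilities, one who also faces limits in disjoint regions, and one who has several teams that can each strike one facility from their own list. The rank $r(S)$ is the largest size of a feasible attack inside $S$, and such an attack is a \emph{base} of $S$. The function $r$ is monotone and submodular. A set $F$ is a \emph{flat} if $r(F\cup\{e\})>r(F)$ for all $e\notin F$.

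In rank one, (M2) is no restriction, so the model contains that of \cite{WA}. Throughout, a secured facility cannot be compromised.

\section{Cheapest Responses and Security Effort}\label{sec:prelim}
For a defense strategy $\sigma$, define
\[
g(\sigma)=\max_{A\in\A}\big(\Ex_\sigma C(A\setminus D)-a(A)\big),\qquad
H(\sigma)=g(\sigma)+p_d\,\Ex_\sigma d(D),\qquad v=\min_\sigma H(\sigma).
\]
Let $m(\sigma)$ be the smallest cost $a(A)$ of a best response to $\sigma$. We call the best responses with this cost \emph{cheapest}.

\begin{lemma}\label{lem:general}
For any $\A$, $C$, $a$ and $d$:
\begin{enumerate}[label=(\alph*)]
\item The NE of $\Gamma$ are the saddle points of the zero-sum game with payoff $C(A\setminus D)-a(A)+p_dd(D)$. Its value is $v$, and the defender's loss in a NE $(\sigma,\tau)$ is $v+\Ex_\tau a(A)$.
\item A pair $(\sigma,\tau)$ is a SPE outcome if and only if $\sigma$ minimizes $H+m$ and $\tau$ mixes over cheapest best responses. Moreover, $\Ls=\min(H+m)\le L$.
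\end{enumerate}
\end{lemma}

From here through Sec.~\ref{sec:compare} we work in the matroid model. Let $\rho_e=\Pr_\sigma(e\in D)$ be the \emph{security effort} on $e$. Every $\rho\in[0,1]^\E$ is induced by the \emph{nested} strategy $D=\{e:\rho_e>U\}$, where $U$ is uniform on $[0,1]$. Targeting $e$ brings the attacker the net gain
\[
y_e=(1-\rho_e)\Delta_e-p_a .
\]
If $\Delta_e<p_a$, this is always negative, so $e$ is neither targeted nor secured in any equilibrium. We discard such facilities and assume that all of $\E$ is vulnerable. Define
\[
w_e=\Delta_e-p_a,\qquad \rh_e=\frac{w_e}{\Delta_e},\qquad u_e=\frac{d_e}{\Delta_e},\qquad \Lh=p_d\sum_e d_e\rh_e .
\]
Zero effort gives $y_e=w_e$, and the \emph{threshold effort} $\rh_e$ gives $y_e=0$. Thus $\Lh$ is the cost of full deterrence. We use $\rho$ and $y$ interchangeably. Let $Q=\prod_e[0,w_e]$, and for $\lambda\ge0$ let
\[
Y_\lambda=\{e:y_e>\lambda\},\qquad \E_\lambda=\{e:w_e>\lambda\}.
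\]

\begin{lemma}\label{lem:layers}
Every minimizer of $H$ or of $H+m$ has $y\in Q$. For $y\in Q$, the cheapest best responses are the bases of $Y_0$ of maximum $y$-weight, and
\begin{equation}\label{eq:layers}
H=\Lh-\int_0^\infty\big[p_du(Y_\lambda)-r(Y_\lambda)\big]\,d\lambda,\qquad m=p_a\,r(Y_0).
\end{equation}
\end{lemma}

\section{Normal Form Game $\Gamma$}\label{sec:NE}
Let $x_e=\Pr_\tau(e\in A)$. These vectors form the polytope $P$ spanned by the indicator vectors of feasible attacks. Securing $e$ breaks even when $x_e=p_du_e$. The next two functions measure how far the break-even probabilities exceed the attacker's capacity in a set $F\subseteq\E$:
\[
\xi(F)=\max_{T\subseteq F}\big[p_du(T)-r(T)\big],\qquad G(F)=\int_0^\infty\xi(F\cap\E_\lambda)\,d\lambda .
\]
The integral is a sum of at most $n$ terms.

\begin{lemma}\label{lem:uncross}
There is a least set $T(F)$ attaining $\xi(F)$. If $F\subseteq F'$, then $T(F)\subseteq T(F')$.
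\end{lemma}

\begin{theorem}\label{thm:NE}
In the matroid model, $(\sigma,\tau)$ is a NE if and only if:
\begin{enumerate}[label=(\roman*)]
\item $y\in Q$, and $Y_\lambda$ attains $\xi(\E_\lambda)$ for every $\lambda\ge0$;
\item $x\le p_du$, and $x(\E_\lambda)=p_du(\E_\lambda)-\xi(\E_\lambda)$ for every $\lambda\ge0$.
\end{enumerate}
One solution of (i) is the vector $y^*$ with level sets $T(\E_\lambda)$. Every NE has the loss
\begin{equation}\label{eq:L}
L=\Lh-G(\E)+p_a\big[p_du(\E)-\xi(\E)\big]=\max\Big\{\sum_e\Delta_ex_e:\ x\in P,\ x\le p_du\Big\}.
\end{equation}
\end{theorem}

So the attacker serves the facilities in decreasing order of damage, subject to the break-even probabilities and to his capacity. The theorem also applies to the game $\Gamma_F$ in which only the facilities of $F$ are present.

\section{Sequential Game $\Gs$}\label{sec:SPE}
We say that $e$ is \emph{deterred} if $\rho_e=\rh_e$ and \emph{conceded} if $\rho_e<\rh_e$. A conceded facility may still receive some effort. Define
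\[
\Phi(F)=G(F)-p_a\,r(F).
\]

\begin{theorem}\label{thm:SPE}
In the matroid model, $\Ls=\Lh-\max_{F\subseteq\E}\Phi(F)$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item An effort $\rho$ is played in a SPE if and only if, for some maximizer $F$ of $\Phi$, it equals $\rh$ outside $F$ and a NE effort of $\Gamma_F$ on $F$. In that case $F$ is the conceded set and is a flat. The attacker targets exactly $r(F)$ facilities, which form a base of $F$ of maximum $y$-weight.
\item If $\rho$ and $\rho'$ are SPE efforts at $p_d<p_d'$, then $\rho\ge\rho'$. There are thresholds $\theta_e\in(0,\infty)$ such that $e$ is deterred in every SPE when $p_d<\theta_e$ and conceded in every SPE when $p_d>\theta_e$. They take at most $r(\E)$ distinct values.
\item The SPE effort is unique for all but at most $n^2$ values of $p_d$. Given rational data and an oracle for $\A$, a SPE effort and all the thresholds can be computed in strongly polynomial time.
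\end{enumerate}
\end{theorem}

In rank one the only flats are $\emptyset$ and $\E$, which explains why the total attack probability in \cite{WA} is either $0$ or $1$. In general the defender retreats along a chain of flats as $p_d$ grows.

\section{Comparison of $\Gamma$ and $\Gs$}\label{sec:compare}
\subsection{Equilibrium Losses}
The gain from moving first is a sum of two nonnegative terms.

\begin{proposition}\label{prop:gap}
In the matroid model, with $T=T(\E)$,
\[
L-\Ls=p_ap_d\,u(\E\setminus T)+\big[\max_F\Phi(F)-\Phi(T)\big].
\]
\end{proposition}

The first term is earned by announcing the NE effort $y^*$, which stops the attacks on facilities where the attacker only breaks even. The second is earned by deterring further facilities.

\subsection{First Mover Advantage}
\begin{theorem}\label{thm:main}
In the matroid model, let $\pt=\max_e\theta_e$.
\begin{enumerate}[label=(\alph*)]
\item The defender has the first mover advantage if and only if $p_d<\pt$.
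\item $\pt$ is the smallest $p_d>0$ for which
\begin{equation}\label{eq:cond}
G(\E)-G(F)\ \ge\ p_a\big[r(\E)-r(F)\big]\qquad\text{for all }F\subseteq\E .
\end{equation}
\item If $p_d>\pt$, the two games have the same equilibrium efforts, and in both the attacker targets $r(\E)$ facilities.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:SPE}, this gives three ranges. For $p_d<\min_e\theta_e$, the attacker is fully deterred. For $\min_e\theta_e<p_d<\pt$, he attacks with certainty but uses only part of his capacity, and the defender still gains by moving first. For $p_d\ge\pt$, she gains nothing.

In rank one the middle range is empty, and \eqref{eq:cond} reads $G(\E)\ge p_a$. Here
\[
G(\E)=\int_0^\infty\big(p_du(\E_\lambda)-1\big)_+\,d\lambda=\max_{h\ge0}\Big[p_d\sum_eu_e\min\{w_e,h\}-h\Big],
\]
and the maximum is attained at $0$ or at some $w_f$. Hence
\[
\pt=\min_{f\in\E}\frac{\Delta_f}{\sum_eu_e\min\{w_e,w_f\}} .
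\]
For $d\equiv1$ these ratios are the functions $p_d^{ij}$ of \cite{WA}, and we recover their threshold.

The solution is also explicit for any bound on the number of targets. Let
\[
\kappa_e=\frac{\Delta_e^2}{d_e(\Delta_e-p_a)},\qquad L^\circ=\sum_e\min\{p_dd_e\rh_e,\ \Delta_e\}.
\]
Here $\kappa_e$ is the threshold that $e$ would have if it were the only facility.

\begin{corollary}\label{cor:budget}
In the matroid model, let $\A=\{A:|A|\le b\}$ with $1\le b\le n$. Then
\[
\Ls=\min\{L,L^\circ\},\qquad \theta_e=\min\{\kappa_e,\pt\}.
\]
If $p_d<\pt$, every conceded facility receives zero effort. The threshold $\pt$ is nondecreasing in $b$.
\end{corollary}

When $d\equiv1$, $\kappa_e$ is smallest at $\Delta_e=2p_a$. So under partial deterrence the abandoned facilities have damages in an interval around $2p_a$. Less damaging facilities are cheap to deter, and more damaging ones are too important to lose.

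For illustration, take the damages $(3,2,1)$ of the three-edge example in \cite{WA} and suppose that they add up. Let $p_a=1/2$ and $d\equiv1$, so that $\kappa=(18/5,\,8/3,\,2)$. For $b=2$ and $2\le p_d\le8/3$ we have $L=3+2p_d/3$ and $L^\circ=1+19p_d/12$, which cross at $24/11$. The thresholds are as follows.
\begin{center}
\begin{tabular}{c|ccc|c}
$b$&$\theta_1$&$\theta_2$&$\theta_3$&$\pt$\\\hline
1&$12/11$&$12/11$&$12/11$&$12/11$\\
2&$24/11$&$24/11$&$2$&$24/11$\\
3&$18/5$&$8/3$&$2$&$18/5$
\end{tabular}
\end{center}

\section{Model Extensions and Their Limits}\label{sec:ext}
\subsection{Non-Additive Usage Costs}
In this subsection $\A=2^\E$, as in the problem posed in \cite{WA}. The function $r$ is the rank function of a matroid that describes the system, and $\Delta>0$ is a constant.

First let the facilities be substitutes for the attacker. For example, the usage cost may count the disjoint corridors that contain a compromised facility.

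\begin{proposition}\label{prop:rank}
Let $C(S)=\Delta\,r(S)$, where $r(\{e\})=1$ and $a_e=p_a<\Delta$ for all $e$. Then $L$ and $\Ls$ are the same as in the matroid model with rank function $r$ and $\Delta_e\equiv\Delta$. In particular, Theorem \ref{thm:main}(a) holds with the threshold of that model.
\end{proposition}

Next let the facilities be complements. Put $\nu(S)=r(\E)-r(\E\setminus S)$. For the cycle matroid of a network, $\nu(S)$ is the number of additional connected components created by removing the links in $S$. Define
\[
\pi(s)=\max_{A\subseteq\E}\big[s\,\nu(A)-a(A)\big],\qquad s_0=\min_{A:\,\nu(A)>0}\frac{a(A)}{\nu(A)} .
\]
For networks, computing $\pi$ is Cunningham's optimal attack problem, and $s_0$ is the strength \cite{Cu}.

\begin{theorem}\label{thm:conn}
Let $C=\Delta\nu$ and $d\equiv1$, with arbitrary $a_e>0$. Suppose that a unique set $A_0$ attains $\pi(\Delta)$, and that $A_0\neq\emptyset$. Let $s_1<\Delta$ be the smallest $s$ at which $A_0$ attains $\pi(s)$. Then every NE has the same loss, and
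\[
L=\min\{p_d,\Delta\}\,\nu(A_0),\qquad
\Ls=\frac{p_d}{\Delta}\Big[\pi(\Delta)-\pi\Big(\Delta-\frac{\Delta^2}{p_d}\Big)\Big].
\]
Some SPE deters all attacks if and only if $p_d\le\Delta^2/(\Delta-s_0)$. The defender has the first mover advantage if and only if $p_d<\Delta^2/(\Delta-s_1)$.
\end{theorem}

The hypothesis on $A_0$ holds for every $\Delta>s_0$ except the finitely many breakpoints of $\pi$. In this model the payoffs depend on the correlations in $\sigma$, and not only on the efforts. The proof constructs an optimal commitment that draws a random spanning forest of part of the network and secures links only within it.

\subsection{Relaxing the Structural Assumptions}
The next three results relax (M1), (M3) and (M2) in turn. Each time, one of our conclusions is lost.

\begin{proposition}\label{prop:nonmatroid}
Suppose that $\A$ is not a matroid, and let $a\equiv d\equiv1$. There are additive damages and a value of $p_d$ for which no SPE effort has the form in Theorem \ref{thm:SPE}(a), whatever the set $F$.
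\end{proposition}

\begin{proposition}\label{prop:hard}
Computing $\Ls$ is NP-hard when $\A$ consists of the forests of a graph, damages are additive, $d\equiv1$, and $a_e$ takes two values.
\end{proposition}

\begin{proposition}\label{prop:nothreshold}
For every $k\geq1$ there is a game with $4k$ facilities, $\A=2^\E$, $a\equiv d\equiv1$ and a monotone supermodular $C$ such that, for $j=1,\dots,k$, the defender has the first mover advantage at $p_d=30j+7$ but not at $p_d=30j+6$.
\end{proposition}

Thus the threshold law of \cite{WA} does not extend to their multi-facility model with arbitrary usage costs. This failure depends on ties, such as those created by equal costs.

\begin{proposition}\label{prop:generic}
Let $\A$ and $C$ be arbitrary. Suppose that distinct sets have distinct attack costs and distinct defense costs, and that a unique $A_0\in\A$ maximizes $C(A)-a(A)$. For all but finitely many $p_d$, the defender has the first mover advantage if and only if $\Ls<C(A_0)$. The values of $p_d$ with $\Ls<C(A_0)$ form an initial interval of $(0,\infty)$, possibly empty.
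\end{proposition}

This last result neither describes the equilibria below the threshold nor covers a common attack cost.

\appendix
\section{Proofs of Section \ref{sec:prelim}}
\pf{Lemma \ref{lem:general}}
(a) Let $Z$ be the zero-sum payoff. The defender's loss is $Z+a(A)$ and the attacker's utility is $Z-p_dd(D)$. Neither extra term depends on the player's own action, so best responses are unchanged. Also $\max_A\Ex_\sigma Z=H(\sigma)$, and the claims follow. We will often use the consequence that NE strategies are interchangeable.

(b) Against a best response, the loss is $H(\sigma)$ plus the expected attack cost. It is at least $H(\sigma)+m(\sigma)$, with equality exactly for cheapest responses. The set of $\sigma$ to which a given attack is a best response is closed. Hence $m$ is lower semicontinuous and $H+m$ attains its minimum. A minimizer, together with cheapest responses to every strategy, is a SPE.

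It remains to show that no SPE has a larger loss. Take a minimizer $\sigma$ and a cheapest best response $A$, and let $V(\cdot)$ be the attacker's utility against $\sigma$. Modify $\sigma$ by also securing all of $\E\setminus A$ with probability $\epsilon>0$. An attack $A'$ now yields
\[
(1-\epsilon)V(A')+\epsilon\big[V(A'\cap A)-a(A'\setminus A)\big].
\]
This equals $g(\sigma)$ for $A'=A$, and is smaller if $A'\not\subseteq A$. It is also smaller if $A'\subsetneq A$, because $A$ is cheapest. So $A$ is the only best response, and the loss tends to $\min(H+m)$ as $\epsilon\to0$. Hence every SPE has this loss. Finally, for any NE $(\sigma,\tau)$,
\begin{equation}\label{eq:weak}
\Ls\le v+m(\sigma)\le v+\Ex_\tau a(A),
\end{equation}
so $\Ls\le L$. \qed

\pf{Lemma \ref{lem:layers}}
An attack $A$ yields $y(A)$. By the greedy algorithm, $g=\int_0^\infty r(Y_\lambda)\,d\lambda$. If $A$ is a best response, then $A\cap Y_0$ is also one and is a base of $Y_0$. This identifies the cheapest responses and gives $m=p_ar(Y_0)$. Raising a negative $y_e$ to zero changes neither $g$ nor $m$ and saves effort, so minimizers lie in $Q$. For $y\in Q$, the defense cost is
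\[
p_d\sum_eu_e(w_e-y_e)=\Lh-\int_0^\infty p_du(Y_\lambda)\,d\lambda .
\]
Adding $g$ gives \eqref{eq:layers}. \qed

\section{Proofs of Section \ref{sec:NE}}
\pf{Lemma \ref{lem:uncross}}
Let $F\subseteq F'$, and let $T$ and $T'$ attain $\xi(F)$ and $\xi(F')$. The function $\phi=p_du-r$ is supermodular, so
\[
\phi(T\cap T')+\phi(T\cup T')\ge\xi(F)+\xi(F').
\]
Since $T\cap T'\subseteq F$ and $T\cup T'\subseteq F'$, the set $T\cap T'$ attains $\xi(F)$. The case $F=F'$ gives a least maximizer, and the general case gives the inclusion. \qed

\pf{Theorem \ref{thm:NE}}
By Lemma \ref{lem:general}, we must find each player's optimal strategies in the zero-sum game. All integrands below are right-continuous step functions, so equality almost everywhere implies equality everywhere.

For $y\in Q$ we have $Y_\lambda\subseteq\E_\lambda$. Thus \eqref{eq:layers} gives $H\ge\Lh-G(\E)$, with equality exactly under (i). The sets $T(\E_\lambda)$ are right-continuous in $\lambda$, and they decrease by Lemma \ref{lem:uncross}. They are therefore the level sets of a vector $y^*\in Q$, which satisfies (i). So $v=\Lh-G(\E)$, and (i) describes the defender's optimal strategies.

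The defender can respond facility by facility, so $x\in P$ guarantees the attacker
\[
\sum_e\min\{w_ex_e,\ p_dd_e-p_ax_e\}.
\]
The $e$-th term equals $w_ex_e$ for $x_e\le p_du_e$, and is strictly decreasing beyond that point. Lowering a coordinate towards zero keeps $x$ in $P$, so an optimal $x$ satisfies $x\le p_du$. For such $x$ the guarantee is $\int_0^\infty x(\E_\lambda)\,d\lambda$, and
\begin{equation}\label{eq:cap}
x(\E_\lambda)\le\min_{T\subseteq\E_\lambda}\big[r(T)+p_du(\E_\lambda\setminus T)\big]=p_du(\E_\lambda)-\xi(\E_\lambda).
\end{equation}
The right side integrates to $v$. By the minimax theorem, $x$ is optimal if and only if it guarantees $v$, which is (ii).

The NE loss is $v+p_ax(\E)$, and (ii) at $\lambda=0$ gives the first expression in \eqref{eq:L}. For the second, write $\sum_e\Delta_ex_e=\int_0^\infty x(\E_\lambda)\,d\lambda+p_ax(\E)$. By \eqref{eq:cap}, this is maximized by any $x$ satisfying (ii). \qed

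\section{Proofs of Section \ref{sec:SPE}}
\pf{Theorem \ref{thm:SPE}}
(a) By Lemmas \ref{lem:general} and \ref{lem:layers}, the SPE efforts are the minimizers of $H+m$ on $Q$. Suppose $y\in Q$ and $Y_0\subseteq F$. Then $Y_\lambda\subseteq F\cap\E_\lambda$, so $H\ge\Lh-G(F)$. By Theorem \ref{thm:NE}, equality holds exactly when $y$ restricts to a NE effort of $\Gamma_F$. Taking $F=Y_0$ gives
\begin{equation}\label{eq:lower}
H+m\ge\Lh-\Phi(Y_0).
\end{equation}
Conversely, take any $F$ and any NE effort of $\Gamma_F$, and put $y_e=0$ outside $F$. Then
\begin{equation}\label{eq:upper}
H+m=\Lh-\Phi(F)-p_a\big[r(F)-r(Y_0)\big]\le\Lh-\Phi(F).
\end{equation}
Hence $\Ls=\Lh-\max\Phi$. A minimizer must make \eqref{eq:lower} tight with $Y_0$ maximizing $\Phi$, so it has the stated form.

If $F$ maximizes $\Phi$, the vector in \eqref{eq:upper} is a minimizer and $r(Y_0)=r(F)$. Since $Y_0$ attains $\xi(F)$ and $u>0$, this forces $Y_0=F$.

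Suppose $e\notin F$ and $r(F\cup\{e\})=r(F)$. Then $F\neq\emptyset$. Raising $y_e$ to $\min\{w_e,\min_{f\in F}y_f\}$ changes none of the ranks $r(Y_\lambda)$ and saves effort, a contradiction. So $F$ is a flat. The attacker's response is given by Lemma \ref{lem:layers}.

(b) Let $J(y)=\int_0^\infty r(Y_\lambda)\,d\lambda+p_ar(Y_0)$. The SPE efforts at $p_d=t$ are the minimizers of $J(y)-t\,u\cdot y$ on $Q$. The level sets of the coordinatewise minimum $y\wedge y'$ and maximum $y\vee y'$ are the intersections and unions of the level sets of $y$ and $y'$. Submodularity of $r$ therefore gives
\[
J(y\wedge y')+J(y\vee y')\le J(y)+J(y').
\]
Let $y$ and $y'$ be optimal at $t<t'$, and put $z=y-y\wedge y'=y\vee y'-y'\ge0$. Then
\[
t\,u\cdot z\ \ge\ J(y)-J(y\wedge y')\ \ge\ J(y\vee y')-J(y')\ \ge\ t'\,u\cdot z .
\]
So $z=0$. That is, $y\le y'$, or equivalently $\rho\ge\rho'$.

Let $\theta_e$ be the infimum of the $t$ at which some SPE concedes $e$. Monotonicity gives the threshold property. For small $t$ we have $\Lh<p_a$, while any $y\ne0$ has loss at least $p_a$. So $\theta_e>0$. For large $t$, the cost $tu_ew_e$ of deterring $e$ exceeds the loss $J(w)$ of no defense. So $\theta_e<\infty$. Between consecutive thresholds, the conceded sets form a strictly increasing chain of flats from $\emptyset$ to $\E$. Their ranks strictly increase, so there are at most $r(\E)$ distinct thresholds.

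(c) Let $W_1>\dots>W_K$ be the distinct values of $w_e$. Put $W_{K+1}=0$ and $\delta_k=W_k-W_{k+1}$. Let $\Omega=\{(e,k):w_e\ge W_k\}$, so that $|\Omega|\le n^2$. For $X\subseteq\Omega$, put $X_k=\{e:(e,k)\in X\}$ and $\bar X=\bigcup_kX_k$, and define
\[
f(X)=\sum_k\delta_kr(X_k)+p_ar(\bar X),\qquad \mu(X)=\sum_k\delta_ku(X_k),\qquad
\Psi(t)=\max_X\big[t\mu(X)-f(X)\big].
\]
The function $f$ is submodular, and $\mu$ is additive with positive weights. At $p_d=t$ we have $t\mu(X)-f(X)\le\Phi(\bar X)$. For any $F$, the choice $X_k=T(F\cap\{e:w_e\ge W_k\})$ gives at least $\Phi(F)$. Hence $\Psi(t)=\max\Phi$, and $\bar X$ maximizes $\Phi$ whenever $X$ attains $\Psi(t)$.

A submodular function can be minimized in strongly polynomial time \cite{IFF}. So we can find such an $X$, and then compute the sets $T(\bar X\cap\E_\lambda)$ by further minimizations. By (a), they give a SPE effort.

The argument of (b), applied to $f$ and $\mu$, shows that maximizers $X$ at different values of $t$ are nested. So the convex piecewise linear function $\Psi$ has at most $|\Omega|$ breakpoints. We find them by the method of \cite{ES}. Start with the lines of $\emptyset$ and $\Omega$, which are optimal for small and large $t$. Evaluate $\Psi$ where the two current lines meet. If it lies above them, insert the new line and recurse on both sides. The inserted sets form a chain, so there are $O(|\Omega|)$ evaluations. Then $\theta_e$ is the left endpoint of the first linear piece whose set $X$ has $e\in\bar X$.

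Finally, $\Psi(t)=\max_{y\in Q}[t\,u\cdot y-J(y)]$. So in the interior of a linear piece, every optimal $y$ has $u\cdot y$ equal to the slope. If $y$ and $y'$ are optimal at interior points $t<t'$ of the same piece, then $y\le y'$ and $u\cdot y=u\cdot y'$, so $y=y'$. The optimum is therefore unique away from the breakpoints. \qed

\section{Proofs of Section \ref{sec:compare}}
\pf{Proposition \ref{prop:gap}}
By Lemma \ref{lem:uncross}, $T(\E_\lambda)\subseteq T\cap\E_\lambda$ for all $\lambda$, so $G(T)=G(\E)$. Also $p_du(\E)-\xi(\E)=r(T)+p_du(\E\setminus T)$. Thus \eqref{eq:L} becomes
\[
L=\Lh-\Phi(T)+p_ap_du(\E\setminus T).
\]
Now subtract $\Ls=\Lh-\max\Phi$. \qed

\pf{Theorem \ref{thm:main}}
By Proposition \ref{prop:gap}, $L=\Ls$ if and only if $T(\E)=\E$ and $\E$ maximizes $\Phi$. The second condition implies the first: if $\E$ maximizes $\Phi$, Theorem \ref{thm:SPE}(a) shows that the conceded set of $y^*$, which is $T(\E)$, equals $\E$. Hence $L=\Ls$ if and only if $\E$ maximizes $\Phi$, which is \eqref{eq:cond}.

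By Theorem \ref{thm:SPE}(a), this happens exactly when some SPE concedes every facility. By Theorem \ref{thm:SPE}(b), it fails for $p_d<\pt$ and holds for $p_d>\pt$. It holds at $\pt$ because $\Phi$ is continuous in $p_d$. This proves (a) and (b).

For $p_d>\pt$, the set $\E$ is the only maximizer, so the SPE efforts are the NE efforts and the SPE attack has size $r(\E)$. Since $T(\E)=\E$, Theorem \ref{thm:NE}(ii) gives $x(\E)=r(\E)$ in NE as well. \qed

\pf{Corollary \ref{cor:budget}}
Suppose the defender uses zero effort where $p_d>\kappa_e$, and $\rh_e$ elsewhere. Against a cheapest response her loss is at most $L^\circ$. So $\Ls\le\min\{L,L^\circ\}$, with equality when $p_d\ge\pt$.

Let $p_d<\pt$. The conceded set $F$ of a SPE is then a proper flat. So $|F|<b$ and all of $F$ is attacked, which gives
\[
\Ls=\sum_{e\notin F}p_dd_e\rh_e+\sum_{e\in F}\big[(1-\rho_e)\Delta_e+p_dd_e\rho_e\big].
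\]
Each bracket is at least $\min\{\Delta_e,p_dd_e\}$. So each term is at least the corresponding term of $L^\circ$, and equality must hold term by term. For $e\notin F$, this requires $p_d\le\kappa_e$. For $e\in F$, since $\rh_e<1$, it requires $p_d\ge\kappa_e$ and $\rho_e=0$. This gives $\Ls$, the efforts and the thresholds.

The advantage therefore exists exactly when $L^\circ<L$. Here $L^\circ$ does not depend on $b$, and $L$ is nondecreasing in $b$ by \eqref{eq:L}. So $\pt$ is nondecreasing in $b$. \qed

\section{Proofs of Section \ref{sec:ext}}
\pf{Proposition \ref{prop:rank}}
Primes refer to the game with $C=\Delta r$. Independent attacks have the same payoffs in both games, so $g'\ge g$. If $r(A\cup\{e\})>r(A)$, then adding $e$ to $A$ gains exactly $y_e$. So every best response spans $Y_0$, and $m'\ge m$.

Now let $\sigma$ be nested. For any $A$, choose a base $I$ of $A$ greedily in increasing order of $\rho_e$. Then $r(A\setminus D)=|I\setminus D|$ almost surely, so $I$ is strictly better than $A$ unless $I=A$. Thus all best responses are independent, $g'=g$ and $m'=m$.

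Every effort vector is induced by a nested strategy. Hence the two games have the same $v$ and the same $\Ls$, and some nested strategy minimizes $H'$. Any NE attack strategy of the primed game best responds to it, and so uses only independent sets. It then guarantees $v$ in the matroid model as well. The two values of $L$ agree by Lemma \ref{lem:general}(a) and Theorem \ref{thm:NE}. \qed

\pf{Theorem \ref{thm:conn}}
Removing one element from $S$ lowers $\nu(S)$ by at most one. Evaluating the attack $A_0$ therefore gives
\begin{equation}\label{eq:lip}
g(\sigma)\ge\pi(\Delta)-\Delta\,\Ex_\sigma|D|\qquad\text{for every }\sigma .
\end{equation}

\emph{Step 1: a defense strategy.} Let $s\le\Delta$ and let $A_s$ attain $\pi(s)$. We construct a strategy $\sigma_s$ that never secures a facility of $A_s$, has $A_s$ as a best response, and satisfies
\begin{equation}\label{eq:size}
\Delta\,\Ex|D|\le\pi(\Delta)-\Delta\nu(A_s)+a(A_s).
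\end{equation}
Put $F=\E\setminus A_s$ and $c=a/\Delta$. We use Edmonds' theorem \cite{Ed} that, over the vectors $z\le c$ in the independence polytope of the matroid restricted to $F$,
\[
\max z(F)=\min_{T\subseteq F}\big[r(T)+c(F\setminus T)\big].
\]
Write a maximizer $z$ as an average of independent sets, and extend each of them to a base of $F$. This gives a random base $B$ of $F$ with marginals $x\ge z$. Secure each $e\in B$ with conditional probability $(1-c_e/x_e)_+$, and secure nothing else. Then $\Pr(e\in B\setminus D)\le c_e$. Substituting $A=\E\setminus T$, we obtain
\[
\Ex|D|=\sum_{e\in F}(x_e-c_e)_+\le r(F)-z(F)=\max_{A\supseteq A_s}\big[\nu(A)-c(A)\big]-\big[\nu(A_s)-c(A_s)\big],
\]
which implies \eqref{eq:size}.

Consider any attack $A$, and put $A'=A\cap A_s$. The set $(A_s\setminus A)\cup B$ spans $\E\setminus A'$, and its only compromised elements are those of $(A\cap B)\setminus D$. Hence
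\[
\nu(A\setminus D)\le\nu(A')+|(A\cap B)\setminus D| .
\]
The last term has expectation at most $c(A\cap F)$. So the utility of $A$ is at most
\[
\Delta\nu(A')-a(A')=\big[s\nu(A')-a(A')\big]+(\Delta-s)\nu(A')\le\pi(s)+(\Delta-s)\nu(A_s).
\]
The right side is the utility of $A_s$, so $A_s$ is a best response.

\emph{Step 2: the sequential game.} Put $s=\Delta-\Delta^2/p_d$. By \eqref{eq:size}, the loss of $\sigma_s$ against $A_s$ is at most
\[
\Delta\nu(A_s)+\frac{p_d}{\Delta}\big[\pi(\Delta)-\Delta\nu(A_s)+a(A_s)\big]=\frac{p_d}{\Delta}\big[\pi(\Delta)-\pi(s)\big].
\]
Conversely, let $A$ be a best response to any $\sigma$, and let $h=\Ex\,\nu(A\setminus D)\in[0,\nu(A)]$. Then $g(\sigma)=\Delta h-a(A)$, and \eqref{eq:lip} bounds the loss from below:
\begin{equation}\label{eq:connlower}
\Delta h+p_d\,\Ex|D|\ge\frac{p_d}{\Delta}\big[\pi(\Delta)-(sh-a(A))\big]\ge\frac{p_d}{\Delta}\big[\pi(\Delta)-\pi(s)\big].
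\end{equation}
The last step uses $sh-a(A)\le\max\{0,\,s\nu(A)-a(A)\}\le\pi(s)$. This proves the formula for $\Ls$.

If $A=\emptyset$ is played in a SPE, the last inequality in \eqref{eq:connlower} is tight. So $\pi(s)=0$, which means $s\le s_0$. If $s\le s_0$, Step 1 with $A_s=\emptyset$ gives such a SPE. Finally, $s\le s_0$ is equivalent to $p_d\le\Delta^2/(\Delta-s_0)$.

\emph{Step 3: the normal form game.} Let $\alpha=\min\{1,p_d/\Delta\}$. By \eqref{eq:lip} and $g\ge0$, we have $H\ge\alpha\pi(\Delta)$. This bound is attained by no defense if $\alpha=1$, and by $\sigma_0$ otherwise. So $v=\alpha\pi(\Delta)$.

Scale all attack costs by a factor $\beta$ close to $1$. Then $A_0$ remains the unique maximizer, and the value becomes $v-(\beta-1)\alpha a(A_0)$. A NE strategy $\tau$ of the original game guarantees $v-(\beta-1)\Ex_\tau a(A)$ in the scaled game, and this cannot exceed the value. Taking $\beta$ on both sides of $1$ gives $\Ex_\tau a(A)=\alpha a(A_0)$. So every NE has loss $v+\alpha a(A_0)=\min\{p_d,\Delta\}\nu(A_0)$.

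\emph{Step 4: comparison.} If $p_d\le\Delta$, then $\pi(s)=0$ and $L-\Ls=p_da(A_0)/\Delta>0$. If $p_d>\Delta$, then
\[
L-\Ls=\frac{p_d}{\Delta}\big[\pi(s)-\big(s\nu(A_0)-a(A_0)\big)\big],
\]
which vanishes exactly when $s\ge s_1$. Since $s_1>0$, in both cases the advantage exists if and only if $p_d<\Delta^2/(\Delta-s_1)$.

We also verify the remark after the theorem. As $\nu$ is supermodular, the union and intersection of two distinct maximizers at $\Delta$ are maximizers. They have different attack costs, hence different values of $\nu$, so $\Delta$ is a breakpoint of $\pi$. \qed

\pf{Proposition \ref{prop:nonmatroid}}
Choose $I,J\in\A$ with $|I|<|J|$ and $I\cup\{e\}\notin\A$ for all $e\in J\setminus I$. Let
\[
\eta_0=\min\Big\{\frac{|I\setminus K|}{|K\setminus I|}:\ K\in\A,\ K\subseteq I\cup J,\ K\not\subseteq I\Big\}.
\]
No such $K$ contains $I$, so $\eta_0>0$. The choice $K=J$ shows that $\eta_0<1$. For $\eta\in(\eta_0,1)$, set $w_e=1$ on $I$ and $w_e=\eta$ on $J\setminus I$, with $\Delta_e=1+w_e$. The other facilities have zero damage and are discarded. Let $p_d=(4|I|+4)/\eta_0$.

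Since $p_d>\Delta_e$ for all $e$, the NE effort of every $\Gamma_F$ is zero. An effort of the stated form thus has $\rho_e\in\{0,\rh_e\}$ for all $e$. If some $\rho_e=\rh_e$, the defense cost is at least $p_d\eta_0/2>2|I|+1$. If $\rho=0$, then $g>|I|$ because $\eta>\eta_0$. As $w\le1$, every best response has more than $|I|$ elements, and again the loss exceeds $2|I|+1$.

On the other hand, lowering $y_e$ to $\eta_0$ on $J\setminus I$ makes $I$ a best response. The loss is then at most $2|I|+p_dn(\eta-\eta_0)$, which is less than $2|I|+1$ for $\eta$ close to $\eta_0$. \qed

\pf{Proposition \ref{prop:hard}}
Given a connected graph with three terminals, it is NP-hard to find the minimum number $c^*$ of edges whose removal separates the terminals from one another \cite{Da}. Let the graph have $N$ vertices and $q$ edges, which we call red. Add two blue edges that form a path through the terminals.

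Put $a_e=1$ on blue edges and $a_e=1+q^2$ on red edges. A spanning tree that contains both blue edges has attack cost $a^*=2+(1+q^2)(N-3)$. Let $W=a^*+q^2$. Put $w_e=W$ on blue edges and $w_e=W+1$ on red edges, and let $\Delta_e=w_e+a_e$. Let $p_d$ be $q+1$ times the damage of a red edge. Lowering the net gain $y_e=w_e-\rho_e\Delta_e$ by one unit then costs $q+1$ on a red edge, and at least as much on a blue edge. Let $g_0$ be the maximum $w$-weight of a forest.

Lowering the edges of a minimum separating set to $W$ allows the greedy algorithm to choose both blue edges. Hence $\Ls\le g_0+a^*+(q+1)c^*$.

For a lower bound, take any $y$ with a best response $A$, and let $z=\sum_e(w_e-y_e)$. Since $g\ge g_0-z$, the loss is at least $g_0+qz+a(A)$. There are three cases.
\begin{itemize}
\item $A$ is not a spanning tree. Then some $y_e\le0$, so $qz\ge W=a^*+q^2$.
\item $A$ is a spanning tree that misses a blue edge. Then $a(A)\ge a^*+q^2$.
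\item $A$ is a spanning tree with both blue edges. The edges with $y_e>W$ are red, and they are spanned by those of them that lie in $A$. They cannot connect two terminals, since $A$ would then contain a cycle. So the red edges with $y_e\le W$ separate the terminals, and $z\ge c^*$.
\end{itemize}
As $c^*\le q$, we obtain $qc^*\le\Ls-g_0-a^*\le(q+1)c^*$. Therefore $c^*=\lceil(\Ls-g_0-a^*)/(q+1)\rceil$. \qed

\pf{Proposition \ref{prop:nothreshold}}
For $K\ge30$, consider four facilities with
\[
C(S)=6(z_1+z_2)+Kz_1z_2+\tfrac32(z_1z_3+z_2z_4),
\]
where $z$ is the indicator vector of $S$. This function is monotone and supermodular. We examine three ranges of $p_d$.

\emph{No advantage for $36\le p_d\le K+6$.} The sets $\{1\}$ and $\{2\}$ are best responses of the defender to the attack $\{1,2\}$. This attack is the unique best response to their uniform mixture. So every NE uses it, and $L=v+2=p_d+6$.

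Take any $\sigma$ with a cheapest best response $A$. If $|A|\ge2$, the loss is at least $v+2$. Otherwise, by symmetry, $A=\emptyset$ or $A=\{1\}$. Adding facility 2 must be unprofitable, so $\rho_2\ge5/6$. If $A=\emptyset$, then likewise $\rho_1\ge5/6$. If $A=\{1\}$, adding facility 3 must be unprofitable, so $\frac32(1-\rho_1-\rho_3)\le1$ and $\rho_1+\rho_3\ge1/3$. In both cases the defense cost is at least $7p_d/6\ge p_d+6$.

\emph{Advantage at $p_d=K+7$.} Let $\sigma$ be uniform on $\emptyset$, $\{1\}$ and $\{2\}$. Its best responses are exactly the supersets of $\{1,2\}$. Let $\tau$ target $1$ and $2$ surely, and each of $3$ and $4$ with probability $2/3$. Against $\tau$, the three sets used by $\sigma$ have loss $K+14$, and all others have a larger loss. So $(\sigma,\tau)$ is a NE, and $\Ls\le v+2$ by \eqref{eq:weak}.

By interchangeability, every NE attack strategy uses only supersets of $\{1,2\}$ and has $\sigma$ as a best response. It cannot be the pure attack $\{1,2\}$, whose only best response is $\emptyset$. Hence $L>v+2$.

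\emph{No advantage for $p_d\ge K+20$.} Securing a facility saves at most $K+15/2$. So $(\emptyset,\E)$ is a NE in which the attacker's best response is unique. This gives $L=v+4$ and $H(\sigma)\ge v+12\,\Ex|D|$. If $\Ex|D|\ge1/3$, then $H\ge v+4$. Otherwise $\Pr(D=\emptyset)>2/3$, so $\E$ is the only best response and $m=4$. In both cases $H+m\ge L$.

Now take $k$ disjoint copies with $K=30,60,\dots,30k$, and add their usage costs. Both $H$ and $m$ are sums over the copies, so $\Ls$ is the sum of their SPE losses. A profile is a NE exactly when it induces a NE in each copy, so $L$ is also a sum. At $p_d=30j+6$, every copy is in the first or third range. At $p_d=30j+7$, the $j$-th copy has $\Ls<L$, and the others have $\Ls\le L$. \qed

\pf{Proposition \ref{prop:generic}}
For each $A$, the functions $p_d\mapsto C(A\setminus D)+p_dd(D)$ have distinct slopes. So for all but finitely many $p_d$, the defender has a unique best response to every pure attack. Fix such a $p_d$.

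Suppose $L=\Ls$, and take a NE with loss $L$. By \eqref{eq:weak}, the attacker uses only cheapest best responses, so he plays a single set $A$. The defender then plays a single set $D\subseteq A$. If $D\ne\emptyset$, the attacker would prefer $A\setminus D$. So $D=\emptyset$, $A=A_0$ and $\Ls=C(A_0)$.

Conversely, suppose $\Ls=C(A_0)$. The attack $A_0$ remains the unique best response when the defender secures any set with a small enough probability. No such deviation lowers her loss, so $\emptyset$ is a best response to $A_0$. Thus $(\emptyset,A_0)$ is a NE. By interchangeability every NE uses $A_0$, and $L=C(A_0)=\Ls$.

Finally, $\Ls$ is nondecreasing in $p_d$ and never exceeds $C(A_0)$. So the inequality $\Ls<C(A_0)$ holds on an initial interval. \qed

\end{document}
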